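# How many islands does stable phase retrieval from discrete Gabor measurements need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaifari and Wellershoff showed that a bandlimited signal can be recovered stably from its discrete Gabor magnitudes, provided that its small entries are discarded and each remaining *island* receives a phase of its own. We ask how much stability is available when the number of phases is fixed in advance and no entry is discarded.

Let $x\in\mathbb C^L$ have bandwidth $B<L/4$. We prove that the index set can be cut into at most $K$ arcs, depending only on $x$, such that recovery up to one phase per arc has stability constant at most
$$\exp\Big(\frac{16G}{\pi}\,\frac{B}{K+1}+O\big((B/K)^{3/4}+\log L\big)\Big)$$
times a conditioning factor of the window. Here $G$ is Catalan's constant. For short windows, the main term is optimal for every $K$. Thus a single global phase costs $(10.30\ldots)^B$, and on the order of $B/\log L$ islands are necessary and sufficient for a polynomial constant. The proofs rest on sharp inequalities for Wronskians of trigonometric polynomials.

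**Keywords** Phase retrieval, Gabor frames, Wronskians, Polynomial inequalities

**Mathematics Subject Classification** 42C15, 94A12, 30C10, 41A17

## 1 Introduction

A short window only compares the phases of nearby samples. It can therefore hardly detect the relative phase of two bumps which are separated by a stretch of near silence. The semi-global regime of [2] responds by granting each bump its own phase. Alaifari and Wellershoff [1] carried this idea over to bandlimited signals in $\mathbb C^L$. They fix a threshold $\delta$ and split the entries of modulus at least $\delta$ into islands. On these, they obtain a stability constant which is polynomial in $L$ and $\delta^{-1}$.

In their result, the number of islands is dictated by the signal and the threshold. A bandlimited signal is rigid, however, so its islands are not really independent. It is natural to ask what it costs to insist on at most $K$ phases.

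An example suggests the order of magnitude. The functions
$$\cos^{2B}(s/2)\pm\sin^{2B}(s/2)$$
have bandwidth $B$ and two bumps each, and their squares differ by at most $4^{1-B}$. Replacing $s$ by $js$ and $B$ by $B/j$ gives $2j$ bumps and a difference of $4^{1-B/j}$. One may thus expect a constant which is exponential in $B/K$. We prove that this is correct and find the exact exponent.

The closest earlier results known to us are the following.

i. Examples of exponential ill-conditioning appear in [3, 7], in the latter for bandlimited functions. They come without matching upper bounds.

ii. The bounds in [8, 12, 13] are expressed through the connectivity of the measurements of a given signal. They degenerate when the measurements become disconnected.

iii. Bodmann and Hammen [5] recover an arbitrary polynomial of degree less than $d$ from magnitudes of its values and of differences of neighbouring values. Their bound is uniform and comes with an algorithm, but the logarithm of its constant grows at least like $d^2\log d$.

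iv. Boyd [6] proved that $\|P\|\|Q\|\le e^{(2G/\pi)\deg PQ}\|PQ\|$ for polynomials and the maximum norm on the unit circle, and that the exponent is sharp.

Our problem leads to the Wronskian of two polynomials in place of their product, and in a Wronskian cancellation can occur. We show that Boyd's exponent is nevertheless the right one. We also show that disjoint arcs have to share a single exponential budget, which is the source of the factor $1/(K+1)$.

**Outline.** Section 2 fixes the notation and states three known theorems. Section 3 contains the stability results, and section 4 contains the Wronskian inequalities behind them. The proofs are collected in section 5, apart from some elementary estimates in the appendix.

## 2 Prerequisites

Throughout, $B\ge1$ and $L>4B$ are integers, and signals are indexed modulo $L$. The letter $C$ denotes absolute constants, and constants implied by $O(\cdot)$ are absolute as well. As in [1], we set
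$$\mathcal V_\phi[x](j,k)=\frac1{\sqrt L}\sum_{\ell=0}^{L-1}x(\ell)\overline{\phi(\ell-j)}e^{-2\pi i\ell k/L},\qquad M_\phi[x]=|\mathcal V_\phi[x]|^2,\qquad \mathcal A[x]=\mathcal V_x[x].$$
A signal is *$B$-bandlimited* if its discrete Fourier transform is supported in $\{-B,\dots,B\}$. We call the window $\phi$ *$c$-admissible* if it satisfies the hypothesis used in [1], namely
$$|\mathcal A[\phi](j,k)|\ge 1/c\qquad\text{for } j\in\{0,1\},\ |k|\le 2B.$$
On an index set $I$, we measure the error by
$$\operatorname{err}_I(x,y)=\|x\|_{\ell^2(I)}\,\inf_{\alpha\in\mathbb R}\|x-e^{i\alpha}y\|_{\ell^2(I)}.$$
The first factor makes the error quadratic, like the measurements. It is at least $\delta$ whenever $I$ contains an entry of $x$ of modulus at least $\delta$.

For $n\ge2$, let $\mathcal T_n$ be the span of the functions $e^{i\nu s}$ with $\nu=-\frac n2,-\frac n2+1,\dots,\frac n2$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$. A $B$-bandlimited signal has the form $x(\ell)=p(s_\ell)$, where $s_\ell=2\pi\ell/L$ and $p\in\mathcal T_{2B}$. We say that $p$ *represents* $x$.

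Let $\mathcal D_n$ be the set of all functions
$$b(s,t)=(p\wedge q)(s,t)=p(s)q(t)-q(s)p(t),\qquad p,q\in\mathcal T_n.$$
This is the cone over the Grassmannian of planes in $\mathcal T_n$. The discrete and the ordinary Wronskian are
$$W_h[b](s)=\frac{b(s-h,s+h)}{2\sin h},\qquad W_0[b]=pq'-p'q=\lim_{h\to0}W_h[b].$$
They are linear in $b$ and lie in $\mathcal T_{2n-2}$, because
$$W_h[e^{i\nu\cdot}\wedge e^{i\nu'\cdot}](s)=i\,\frac{\sin((\nu'-\nu)h)}{\sin h}\,e^{i(\nu+\nu')s}.\tag{1}$$
In particular, the coefficient of $e^{i(n-1)s}$ in $W_h[b]$ does not depend on $h$.

If $b\ne0$, we can choose $p$ and $q$ with different highest frequencies. Hence exactly one term in the expansion of $b$ has maximal $\nu+\nu'$, and likewise exactly one has minimal $\nu+\nu'$. For $0\le h<\pi/n$, both survive in (1). Therefore, for fixed real $t_1,t_2,t_3$,
$$W_h[b]\neq0,\quad\text{and}\quad \frac{b(\zeta+t_1,\zeta+t_2)}{W_h[b](\zeta+t_3)}\ \text{ stays bounded as }|\operatorname{Im}\zeta|\to\infty.\tag{2}$$

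**Lemma 2.1.** *Let $p,q\in\mathcal T_{2B}$ represent $x,y$ and let $b=p\wedge q$. In (a) and (b), let $\phi$ be $c$-admissible and let $\varepsilon=c\|M_\phi[x]-M_\phi[y]\|_{\mathrm F}$.*

(a) *We have $\|W_{\pi/L}[b]\|\le L\varepsilon/4$.*

(b) *If $\Lambda\ge1$ and $|b(s_j,s_k)|\le\Lambda\varepsilon$ for all $j,k\in I$, then $\operatorname{err}_I(x,y)\le\sqrt2\,|I|\Lambda\varepsilon$.*

(c) *If $|x|=|y|$, then $\operatorname{err}_I(x,y)\ge|b(s_j,s_k)|$ for all $j,k\in I$.*

*Proof.* See the appendix.

Let $U$ be the Poisson integral of the boundary values $|\operatorname{Im}\zeta|$ in the strip $0\le\operatorname{Re}\zeta\le\pi$. Since $|\cdot|$ is even, convex and 1-Lipschitz,
$$U(\pi-\zeta)=U(\zeta),\qquad|\sigma|\le U(t+i\sigma)\le U(t)+|\sigma|.$$
Seen from $t\in(0,\pi)$, the Poisson kernels of the two boundary lines add up to $\frac2\pi\sum_{j\text{ odd}}e^{-j|\sigma|}\sin jt$, with $j\geq 1$. Thus
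$$U(t)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin jt}{j^2}=\frac2\pi\int_0^t\log\cot\frac u2\,du\le\frac{2t}\pi\log\frac{2e}t.\tag{3}$$
On $[0,\pi/2]$, the function $U$ increases to $U(\pi/2)=4G/\pi$, where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

We will use three results from the literature.

**Theorem 2.2** (Eremenko and Gabrielov [9, 10]). *If the Wronskian of two linearly independent complex polynomials has only real zeros, then their span has a basis of real polynomials.*

**Theorem 2.3** (Eremenko, Gabrielov, Shapiro and Vainshtein; lemmas 2 and 3 in [11]). *Let $n\ge3$ and $u_n=\frac1n\binom{2n-2}{n-1}$. Given $2n-2$ pairwise disjoint closed arcs of the unit circle, there are $u_n$ rational functions of degree $n$ with the following properties. No two of them differ by postcomposition with a Möbius map. Each has a critical point in every arc, and each takes equal values at the two endpoints of every arc.*

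The number $u_n$ is also the degree of the Grassmannian of planes in $\mathbb C^{n+1}$ (see [10]).

**Theorem 2.4** (Montgomery and Vaughan; theorem 1 in [15]). *If the real numbers $a_j$ have mutual distances at least $\pi/n$ modulo $2\pi$, then all complex numbers $z_j$ satisfy*
$$\Big|\sum_{j\ne k}\frac{\overline{z_j}z_k}{2\sin((a_j-a_k)/2)}\Big|\le n\sum_j|z_j|^2.$$

## 3 Stability estimates with a prescribed number of islands

### 3.1 A single island

We begin with one global phase. No threshold and no connectivity assumption is needed.

**Theorem 3.1** (Global stability). *If $\phi$ is $c$-admissible, then all $B$-bandlimited $x,y$ satisfy*
$$\|x\|_2\inf_{\alpha\in\mathbb R}\|x-e^{i\alpha}y\|_2\le4cL^2e^{8GB/\pi}\,\|M_\phi[x]-M_\phi[y]\|_{\mathrm F}.$$

*Proof.* See section 5.

**Remark 3.2.** The condition $4B<L$ is close to necessary. If $L+2\le4B<2L$, then any $L-2B$ consecutive indices support a non-zero bandlimited signal. Two such signals $u,v$ can be placed with gaps between their supports on both sides. A window of length two then cannot distinguish $u+v$ from $u-v$.

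### 3.2 Multiple islands

An *arc* is a set of cyclically consecutive indices.

**Theorem 3.3** (Main theorem). *Let $K\ge1$ and let $x$ be $B$-bandlimited. There is a partition $\mathcal P$ of the index set into at most $K$ arcs such that*
$$\sum_{I\in\mathcal P}\operatorname{err}_I(x,y)\le CcL^7\exp\Big(\frac{16G}\pi\frac B{K+1}+C\Big(\frac BK\Big)^{3/4}\Big)\|M_\phi[x]-M_\phi[y]\|_{\mathrm F}$$
*for every $B$-bandlimited $y$, every $c>0$ and every $c$-admissible window $\phi$.*

*Proof.* See section 5.

For short windows the exponent cannot be lowered, even if the islands may be arbitrary sets chosen with knowledge of $y$.

**Theorem 3.4** (Sharpness). *Let $K\ge1$ and let $\phi\ne0$ be supported in an arc of $w\le L/2$ indices. There are $B$-bandlimited $x,y$ such that every partition $\mathcal P$ of the index set into at most $K$ sets satisfies*
$$\sum_{I\in\mathcal P}\operatorname{err}_I(x,y)\ge\frac{1}{L^{C}\|\phi\|_2^2}\exp\Big(\frac{16G}\pi\frac B{K+1}-\frac{4Bw}L\log\frac{2L}w\Big)\|M_\phi[x]-M_\phi[y]\|_{\mathrm F},$$
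*with a positive left-hand side.*

*Proof.* See section 5.

**Example 3.5.** Consider the rectangular window of length two, which is the running example of [1]. It satisfies
$$|\mathcal A[\phi](0,k)|=2L^{-1/2}|\cos(\pi k/L)|,\qquad|\mathcal A[\phi](1,k)|=L^{-1/2},$$
so it is $L^{3/2}$-admissible. Let $\mathcal C_K$ be the best constant, uniform in $x$, that can stand in front of the Frobenius norm in theorem 3.3 for this window. Our results give
$$\log\mathcal C_1=\frac{8G}\pi B+O(\log L),\qquad\log\mathcal C_K=\frac{16G}\pi\frac B{K+1}+O\big((B/K)^{3/4}+\log L\big),$$
uniformly in $B$, $L$ and $K$. Hence $\mathcal C_K$ is polynomially bounded in $L$ if and only if $K\gtrsim B/\log L$.

**Remark 3.6.** For fixed $K$, the two bounds have the same exponential rate whenever $w=o(L)$ and $\log(Lc\|\phi\|_2^2)=o(B)$. We do not determine the rate for windows of length proportional to $L$, nor do we provide a reconstruction algorithm.

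## 4 Estimates based on the Wronskian

By lemma 2.1, the measurements control $b$ next to the diagonal, whereas the error depends on $b$ away from it. The following inequalities connect the two. In this section, $n\ge2$ is arbitrary and $b\in\mathcal D_n$. All proofs are in section 5.

**Proposition 4.1** (Two points). *Let $N>n$ be an integer and let $h=\pi/N$. For $s\in\mathbb R$ and $k=0,\dots,N$,*
$$|b(s-kh,s+kh)|\le2\sin(kh)\,e^{nh+nU(kh)}\|W_h[b]\|.$$
*Consequently, $|b(s-t,s+t)|\le2e^{nU(t)}\|W_0[b]\|$ for $0\le t\le\pi$.*

The proof applies the idea of Ahlfors' version of the Schwarz lemma [4] to a Plücker relation. In the form used below, this relation is known as Hirota's equation (see [14]).

**Proposition 4.2** (Comparison). *If $0<h\le\pi/(2n)$, then $\|W_0[b]\|\le Cn^3\|W_h[b]\|$.*

**Proposition 4.3** (Many arcs). *If $t_1\le t_1'\le t_2\le\dots\le t_m\le t_m'\le t_1+2\pi$, then*
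$$\prod_{j=1}^m|b(t_j,t_j')|\le e^{8Gn/\pi}\Big(Cn\,e^{C(n/m)^{3/4}}\|W_0[b]\|\Big)^m.$$

The point is that the exponent $8Gn/\pi$ does not depend on $m$. Applying proposition 4.1 to each arc separately would only give an exponent of order $n\log m$.

The last two propositions are proved by moving the zeros of the Wronskian into a convenient position. Call $b$ *$h$-regular* if
$$W_h[b](s)=\cos((n-1)s)+r(s),\qquad r\text{ real on }\mathbb R,\quad\|r\|\le1/n.$$
In that case, the intermediate value theorem gives a zero of $W_h[b]$ within distance
$$\frac{\arcsin(1/n)}{n-1}<\frac\pi{2n(n-1)}\tag{4}$$
of each zero of the cosine. Modulo $2\pi$, these points $a_1,\dots,a_{2n-2}$ are all the zeros of $W_h[b]$. They are real, simple and more than $\pi/n$ apart.

**Lemma 4.4.** *Let $0\le h<\pi/n$ and let $\Psi$ be a product of $m$ linear functionals of $b$. Then*
$$|\Psi(b)|\le(2n\|W_h[b]\|)^m\sup\{|\Psi(\tilde b)|:\tilde b\in\mathcal D_n\text{ is $h$-regular}\}.$$

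The functions $p$ and $q$ solve the equation
$$Wf''-W'f'+Vf=0,\qquad W=pq'-p'q,\quad V=p'q''-p''q'.\tag{5}$$
In the regular case, we can bound the speed at which its solutions oscillate.

**Lemma 4.5.** *Let $p\wedge q$ be $0$-regular and let $\sigma=\operatorname{Im}\zeta>0$. If $W(\zeta)\lambda^2-W'(\zeta)\lambda+V(\zeta)=0$, then*
$$|\operatorname{Im}\lambda|\le n+\tfrac12+\tfrac1\sigma.$$

The residue equations in its proof are a trigonometric form of those in [10, section 2]. The matrix which appears there is of Calogero–Moser type (compare [16]).

## 5 Proofs of the main results

**Proof of proposition 4.1.** We may assume that $b\ne0$ and $s=0$. Put
$$F_k(\zeta)=\frac{b(\zeta-kh,\zeta+kh)}{2\sin h}.$$
Then $F_1=W_h[b]$ and $F_0=F_N=0$. The Plücker relation for the four points $\zeta\pm(k\pm1)h$ reads
$$F_k(\zeta-h)F_k(\zeta+h)=F_1(\zeta-kh)F_1(\zeta+kh)+F_{k-1}(\zeta)F_{k+1}(\zeta).\tag{6}$$

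Factorise $F_1(\zeta)=\gamma e^{i\nu\zeta}\prod_j(e^{i\zeta}-z_j)$. Define $E$ by replacing every $z_j$ in the upper half-plane by $\overline{z_j}$. In the strip $0<\operatorname{Re}\zeta<\pi$, the function $E$ has no zeros and
$$|E(\zeta)|\ge\max\{|F_1(\zeta)|,|F_1(-\bar\zeta)|\}.\tag{7}$$
On the boundary of the strip, $|E|=|F_1|\le\|F_1\|e^{n|\operatorname{Im}\zeta|}$. The Phragmén–Lindelöf principle therefore gives
$$|E|\le\|F_1\|e^{nU}\quad\text{in the strip}.\tag{8}$$

The function $\Gamma_k(\zeta)=|F_k(\zeta)F_k(-\bar\zeta)|^{1/2}$ has a subharmonic logarithm. Let $\theta_0=\theta_N=0$ and
$$\theta_k=\sup_{\sigma\in\mathbb R}\frac{\Gamma_k(h+i\sigma)}{|E(kh+i\sigma)|},\qquad 0<k<N.$$
These numbers are finite by (2). For $2\le k\le N-2$, consider
$$\frac{\Gamma_{k-1}(\zeta)\Gamma_{k+1}(\zeta)}{|E(kh+\zeta)E(kh-\bar\zeta)|},\qquad|\operatorname{Re}\zeta|\le h.$$
This function is bounded and has a subharmonic logarithm. On both boundary lines, its denominator equals $|E((k-1)h+i\sigma)E((k+1)h+i\sigma)|$. It is therefore at most $\theta_{k-1}\theta_{k+1}$ throughout. At $\zeta=i\sigma$, this says that
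$$|F_{k-1}(i\sigma)F_{k+1}(i\sigma)|\le\theta_{k-1}\theta_{k+1}|E(kh+i\sigma)|^2,$$
which is trivially true for $k=1$ and $k=N-1$ as well. Together with (6) and (7), we obtain
$$\theta_k^2\le1+\theta_{k-1}\theta_{k+1},\qquad0<k<N.$$

The numbers $[k]=\sin(kh)/\sin h$ satisfy this relation with equality. Let $\vartheta$ be the maximum of $\theta_k/[k]$ over $0<k<N$. At a maximising index, $\vartheta^2[k]^2\le1+\vartheta^2([k]^2-1)$, so $\vartheta\le1$.

By (8), it follows that
$$\log\Gamma_k(\pm h+i\sigma)\le\log([k]\|F_1\|)+nU(kh)+n|\sigma|.$$
The Poisson integral of $|\sigma|$ in the strip $|\operatorname{Re}\zeta|\le h$ has the value $\frac{2h}\pi U(\frac\pi2)<h$ at the origin. Hence $|F_k(0)|=\Gamma_k(0)\le[k]\|F_1\|e^{nU(kh)+nh}$. The second assertion follows on letting $N\to\infty$ with $kh\to t$. ∎

**Proof of theorem 3.1.** Apply proposition 4.1 with $n=2B$ and $N=L$, so that $nh<\pi/2$. By lemma 2.1(a),
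$$|b(s_j,s_k)|\le\tfrac12e^{\pi/2}Le^{8GB/\pi}\varepsilon\qquad\text{for all }j,k.$$
Lemma 2.1(b) completes the proof, since $e^{\pi/2}/\sqrt2<4$. ∎

**Proof of lemma 4.4.** The irreducible algebraic cone $\mathcal D_n$ has dimension $2n-1=\dim\mathcal T_{2n-2}$. By (2), the linear map $W_h$ vanishes on it only at the origin. Hence $W_h:\mathcal D_n\to\mathcal T_{2n-2}$ is a finite branched covering. The values of $\Psi$ on the fibre over $D$ are thus the roots of a monic polynomial whose coefficients are holomorphic in $D$. Their largest modulus
$$\Psi^*(D)=\max\{|\Psi(\tilde b)|:\tilde b\in\mathcal D_n,\ W_h[\tilde b]=D\}$$
is therefore plurisubharmonic. It also satisfies $\Psi^*(\xi D)=|\xi|^m\Psi^*(D)$.

By homogeneity, we may assume that $Z=W_h[b]$ has norm $1/(2n)$. Let $\bar Z\in\mathcal T_{2n-2}$ be its complex conjugate on $\mathbb R$, and put
$$D_\xi=Z+\xi\cos((n-1)\,\cdot)+\xi^2\bar Z.$$
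For $|\xi|=1$, we have $\bar\xi D_\xi=\cos((n-1)\,\cdot)+2\operatorname{Re}(\bar\xi Z)$, so the fibre over $\bar\xi D_\xi$ consists of $h$-regular elements. The maximum principle gives $\Psi^*(Z)\le\max_{|\xi|=1}\Psi^*(D_\xi)$, as required. ∎

**Proof of proposition 4.2.** The case $n=2$ is immediate from (1). Let $n\ge3$. By lemma 4.4, applied to point evaluations of $W_0[b]$, it suffices to show that $\|W_0[b]\|\le Cn^2$ for $h$-regular $b$.

The intervals $J_j=[a_j-h,a_j+h]$ are disjoint modulo $2\pi$. Consider the planes whose wedge $\tilde b$ satisfies $\tilde b(a_j-h,a_j+h)=0$ for all $j$. For these planes, $W_h[\tilde b]$ is proportional to $W_h[b]$, so there are finitely many of them. As they form a linear section of the Grassmannian, there are at most $u_n$.

A rational function $P_2/P_1$ of degree $n$ defines the plane spanned by $e^{-ins/2}P_1(e^{is})$ and $e^{-ins/2}P_2(e^{is})$. In this way, theorem 2.3 supplies $u_n$ distinct planes of the above kind, each with a zero of $W_0$ in every $J_j$. The plane of $b$ must be one of them. So $W_0[b]$ has zeros $a_j'\in J_j$.

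The top coefficient of $W_0[b]$ equals that of $W_h[b]$, which has modulus at most one. Hence
$$|W_0[b](s)|\le\prod_j|1-e^{i(s-a_j')}|.$$
By (4), each $a_j'$ is within $\pi/(2n-2)$ of the corresponding zero of the cosine. The points $a_j'$ therefore lie one each in $2n-2$ equal arcs which tile the circle.

The function $g(t)=\log\max\{|1-e^{it}|,1/n\}$ has mean value $O(1/n)$ and total variation $2\log(2n)$ on the circle. Comparing a Riemann sum with the integral gives $\sum_jg(s-a_j')\le C+2\log(2n)$, which proves the claim. ∎

**Proof of lemma 4.5.** Write $p(s)=\cos^n(s/2)P_1(\tan(s/2))$ and $q(s)=\cos^n(s/2)P_2(\tan(s/2))$, with polynomials $P_1,P_2$ of degree at most $n$. Then
$$W(s)=\tfrac12\cos^{2n-2}(s/2)\,(P_1P_2'-P_1'P_2)(\tan(s/2)).$$
Since $W(\pi)\ne0$, the polynomial $P_1P_2'-P_1'P_2$ has $2n-2$ real zeros and hence no others. By theorem 2.2, the span of $p,q$ has a basis which is real on $\mathbb R$. The quotient $V/W$ does not depend on the basis, so it is real on $\mathbb R$.

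Let $\operatorname{ct}(\zeta)=\frac12\cot(\zeta/2)$ and $\operatorname{cs}(\zeta)=1/(2\sin(\zeta/2))$. As $V\in\mathcal T_{2n-2}$, we have the partial fraction expansions
$$\frac{W'}W=\sum_k\operatorname{ct}(\cdot-a_k),\qquad\frac VW=\beta_0+\sum_k\beta_k\operatorname{ct}(\cdot-a_k),$$
where $k$ runs from $1$ to $2n-2$ and all coefficients are real.

Since $a_j$ is a simple zero of $W$, some $f\in\{p,q\}$ does not vanish there. By (5), its logarithmic derivative $\rho=f'/f$ satisfies
$$\rho'+\rho^2+\beta_0+\sum_k(\beta_k-\rho)\operatorname{ct}(\cdot-a_k)=0.$$
There is no pole at $a_j$, so $\rho(a_j)=\beta_j$. The $j$-th summand then tends to $-\rho'(a_j)$, and we find
$$\beta_j^2+\beta_0+\sum_{k\ne j}(\beta_k-\beta_j)\operatorname{ct}(a_j-a_k)=0.\tag{9}$$

We may assume that $\lambda$ is not real, so that $v_k=\beta_k-\lambda\ne0$. The hypothesis on $\lambda$ reads
$$\lambda^2+\beta_0+\sum_kv_k\operatorname{ct}(\zeta-a_k)=0.\tag{10}$$
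Put $\gamma_j=\sum_{k\ne j}\operatorname{ct}(a_j-a_k)\in\mathbb R$. Subtracting (10) from (9) gives
$$\sum_{k\ne j}v_k\big(\operatorname{ct}(a_j-a_k)-\operatorname{ct}(\zeta-a_k)\big)=v_j\big(\gamma_j-\beta_j-\lambda+\operatorname{ct}(\zeta-a_j)\big).$$
We multiply by $\operatorname{cs}(\zeta-a_j)$ and use the identity $\operatorname{cs}(t-s)(\operatorname{ct}s-\operatorname{ct}t)=\operatorname{cs}s\,\operatorname{cs}t$. The numbers $z_k=v_k\operatorname{cs}(\zeta-a_k)\neq0$ then satisfy
$$\sum_{k\ne j}\operatorname{cs}(a_j-a_k)z_k=\big(\gamma_j-\beta_j-\lambda+\operatorname{ct}(\zeta-a_j)\big)z_j.$$
Now multiply by $\overline{z_j}$, sum over $j$ and take imaginary parts. The lemma follows from theorem 2.4 and the bound $|\operatorname{ct}(\zeta-a_j)|\le\frac12\coth(\sigma/2)\le\frac12+\frac1\sigma$. ∎

**Proof of proposition 4.3.** For $n<8$, compactness and (2) give $|b|\le C\|W_0[b]\|$ on $\mathbb R^2$. So let $n\ge8$ and put
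$$R=\max\{1,n/m\},\qquad\sigma_0=4R^{3/4}/n,\qquad\kappa=nR^{-1/4}.$$
Note that
$$1\le\kappa\le mR^{3/4},\qquad1/\sigma_0\le\kappa,\qquad n^2/(\sigma_0\kappa^2)\le\kappa.\tag{11}$$
By lemma 4.4, it suffices to prove that every $0$-regular $b$ satisfies
$$\sum_j\log|b(t_j,t_j')|\le8Gn/\pi+CmR^{3/4}.\tag{12}$$

*Step 1: confinement to a strip.* Let $\sigma=\operatorname{Im}\zeta$ and write $W(\zeta)=\frac12e^{-i(n-1)\zeta}(1+g(\zeta))$. For $\sigma\ge1/n$, we have
$$|g|\le e^{-2(n-1)\sigma}+2/n\le1/2.$$
Let $\omega=W'/W$. Cauchy's estimates for $\log(1+g)$ show that
$$|\omega+i(n-1)|\le C/\sigma,\qquad|\omega'|\le C/\sigma^2\qquad\text{for }\sigma\ge2/n.\tag{13}$$

The function $Q=\omega^2/4-V/W$ is holomorphic in $z=e^{i\zeta}$ for $|z|<1$. The lowest term of $W$ comes from the frequencies $\nu=-n/2$ and $\nu'=1-n/2$. The value of $Q$ at $z=0$ is therefore $-(\nu+\nu')^2/4+\nu\nu'=-1/4$.

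Let $\mu$ denote either square root of $Q$. The roots in lemma 4.5 are $\omega/2\pm\mu$, so
$$\tfrac12|\operatorname{Im}\omega|+|\operatorname{Im}\mu|\le n+\tfrac12+\tfrac1\sigma.$$
By (13), we conclude that
$$|\operatorname{Im}\mu|<A:=\frac n2+1+\frac C{\sigma_0}\qquad\text{for }\sigma\ge\sigma_0/2.$$

*Step 2: two integral bounds.* On the strip $|\operatorname{Im}\mu|<A$, the function
$$\mathcal H(\mu)=\frac{2A}\pi U\Big(\frac\pi2+\frac{i\pi\mu}{2A}\Big)$$
is harmonic, even and at least $|\operatorname{Re}\mu|$. Being even, it is the real part of a holomorphic function of $\mu^2$. Hence $\mathcal H(\sqrt Q)$ is a well-defined harmonic function of $z$ for $|z|<e^{-\sigma_0/2}$. The mean value property and (11) give
$$\int_0^{2\pi}|\operatorname{Re}\mu(s+i\sigma_0)|\,ds\le2\pi\mathcal H(i/2)\le\frac{16GA}\pi\le\frac{8Gn}\pi+C\kappa.\tag{14}$$

Moreover, $|Q|=\operatorname{Re}Q+2(\operatorname{Im}\mu)^2$, and $\operatorname{Re}Q$ has mean $-1/4$ on horizontal lines. So $\int_0^{2\pi}|Q(s+i\sigma)|\,ds\le4\pi A^2\le Cn^2$ for $\sigma\ge\sigma_0/2$. Cauchy's formula on circles of radius $\sigma_0/2$ yields
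$$\int_0^{2\pi}|Q'(s+i\sigma_0)|\,ds\le Cn^2/\sigma_0.\tag{15}$$

*Step 3: an energy estimate.* Fix $t\in\mathbb R$ and a branch of $\sqrt W$ in the upper half-plane. Let
$$Y(s)=\frac{b(t+i\sigma_0,s+i\sigma_0)}{\sqrt{W(t+i\sigma_0)}\sqrt{W(s+i\sigma_0)}}.$$
Then $Y(t)=0$ and $Y'(t)=1$. By (5), $Y''=(Q-\omega'/2)Y$, where the coefficients are evaluated at $s+i\sigma_0$.

Put $\varrho^2=|Q|+\kappa^2$ and $\mathcal E=|Y'|^2+\varrho^2|Y|^2$. Almost everywhere,
$$\mathcal E'\le2|Y||Y'|\,|Q+\varrho^2-\omega'/2|+|Q'||Y|^2.$$
We have $2\varrho|Y||Y'|\le\mathcal E$ and $\big|Q+|Q|\big|=2|\mu||\operatorname{Re}\mu|$. Therefore
$$\frac{\mathcal E'}{\mathcal E}\le2|\operatorname{Re}\mu|+\kappa+\frac{|\omega'|}\kappa+\frac{|Q'|}{\kappa^2}=:2\Phi.$$
By (11), (13), (14) and (15), the periodic function $\Phi\ge0$ satisfies
$$\int_0^{2\pi}\Phi\le8Gn/\pi+C\kappa.$$
Since $\mathcal E(t)=1$, $|Y|^2\le\mathcal E$ and $|W(s+i\sigma_0)|\le e^{n\sigma_0}$, we obtain
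$$\log|b(t+i\sigma_0,t'+i\sigma_0)|\le n\sigma_0+\int_t^{t'}\Phi\qquad\text{for }t\le t'.$$

*Step 4: return to the real line.* Consider $\Pi(\zeta)=\prod_jb(t_j+\zeta,t_j'+\zeta)$. The intervals $[t_j,t_j']$ do not overlap modulo $2\pi$, so step 3 gives
$$\log|\Pi(\zeta)|\le mn\sigma_0+8Gn/\pi+C\kappa\qquad\text{for }\operatorname{Im}\zeta=\sigma_0.$$
As $\Pi$ is a trigonometric polynomial of degree at most $mn$, passing to $\zeta=0$ adds at most $mn\sigma_0$ to this bound. This proves (12). ∎

**Proof of theorem 3.3.** We may assume that $K\le L$, because the exponent is already bounded for $K=L$. Let $n=2B$, $h=\pi/L$ and $m=K+1$, and let $p$ represent $x$. By propositions 4.2 and 4.3, the number
$$\Lambda=Cn^4\exp\Big(\frac{8Gn}{\pi m}+C(n/m)^{3/4}\Big)\ge1$$
satisfies
$$\prod_{j=1}^m|b(t_j,t_j')|\le(\Lambda\|W_h[b]\|)^m\tag{16}$$
for all $b\in\mathcal D_n$ and any $m$ non-overlapping intervals within one period.

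Choose $\ell_0$ such that $|x(\ell_0)|$ is maximal. Call a pair of integers $j<k$ in $[\ell_0,\ell_0+L]$ *bad* if some $q\in\mathcal T_n$ satisfies
$$|(p\wedge q)(s_j,s_k)|>m\Lambda\|W_h[p\wedge q]\|.$$
This notion involves neither $y$ nor $\phi$.

We claim that there are no $m$ bad pairs with non-overlapping intervals. Otherwise, choose witnesses $q_1,\dots,q_m$ with $\|W_h[p\wedge q_l]\|=1$. Let $q=\sum_l\xi_lq_l$, where the $\xi_l$ are independent and uniformly distributed on the unit circle. Then $\|W_h[p\wedge q]\|\le m$. By Jensen's formula in $\xi_l$, the expectation of $\log|p\wedge q|$ at the $l$-th pair is at least $\log|p\wedge q_l|$ at that pair, which exceeds $\log(m\Lambda)$. So some choice of the $\xi_l$ violates (16), and the claim follows.

Starting from $\ell_0$, let $\ell_{i+1}$ be the least $k$ for which some pair $(j,k)$ with $j\ge\ell_i$ is bad. By the claim, this process stops at some $\ell_r$ with $r\le K$. None of the blocks
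$$[\ell_0,\ell_1-1],\ \dots,\ [\ell_{r-1},\ell_r-1],\ [\ell_r,\ell_0+L]$$
contains a bad pair. If $r=0$, the only block is the whole index set. Otherwise, we merge the first and the last block, which share the index $\ell_0$ modulo $L$. This gives a partition $\mathcal P$ into at most $K$ arcs.

Let $q$ now represent $y$ and let $b=p\wedge q$. For $j$ in the last block and $k$ in the first, we use the identity
$$x(\ell_0)\,b(s_j,s_k)=x(j)\,b(s_{\ell_0},s_k)+x(k)\,b(s_j,s_{\ell_0}).$$
Since $|x(\ell_0)|$ is maximal, any two indices $j,k$ in the same arc of $\mathcal P$ satisfy
$$|b(s_j,s_k)|\le2m\Lambda\|W_h[b]\|\le mL\Lambda\varepsilon/2,$$
where we used lemma 2.1(a). Lemma 2.1(b) gives $\sum_{I\in\mathcal P}\operatorname{err}_I(x,y)\le mL^2\Lambda\varepsilon$, which is the assertion. ∎

**Proof of theorem 3.4.** Let $m=K+1$. For $y=0$ and any bandlimited $x\ne0$, we have
$$\sum_I\operatorname{err}_I(x,0)=\|x\|_2^2\ge\|\phi\|_2^{-2}\|M_\phi[x]\|_{\mathrm F}.$$
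This settles the case $B/m\le C_0\log L$, for any absolute constant $C_0$. We may thus assume that $B/m>C_0\log L$ with $C_0$ large. Put
$$k=\lfloor(2B-1)/m\rfloor,\qquad n=km+1\le2B,\qquad\tau=\frac\pi{2k+1},\qquad h=\frac\tau m\le\frac\pi{2n}.$$

*Step 1: construction.* Let $\nu_j=jm-n/2$ for $j=0,\dots,k$. Let $\mathcal N$ be the set of the $2k+2$ distinct numbers $\pm\nu_j$, and define
$$\gamma_\nu=\prod_{\nu'\in\mathcal N\setminus\{\nu\}}\frac1{2\sin(h(\nu-\nu'))},\qquad p(s)=\frac{\sum_{j=0}^k\gamma_{\nu_j}e^{i\nu_js}}{|\gamma_{\nu_0}\gamma_{\nu_k}|^{1/2}},\qquad q=\bar p,\qquad b=p\wedge q.$$
The divided differences of $1,z,\dots,z^{2k}$ at the $2k+2$ distinct nodes $e^{2ih\nu}$ vanish. Since the elements of $\mathcal N$ add up to zero, this means that
$$\sum_{\nu\in\mathcal N}\gamma_\nu e^{2ih\nu l}=0\qquad\text{for integers }|l|\le k.$$
As $\gamma_{-\nu}=-\gamma_\nu$, we get $p(2lh)=q(2lh)$ for these $l$. Hence $W_h[b]$ vanishes at $(2l+1)h$ for $-k\le l<k$.

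By (1), $e^{ikms}W_h[b](s)$ is a polynomial of degree $2k$ in $\xi=e^{ims}$ with unimodular leading coefficient. We have found all its zeros, so it is a unimodular multiple of $(\xi^{2k+1}+1)/(\xi+1)$. Thus $\|W_h[b]\|=2k+1$, and proposition 4.2 gives
$$\|W_0[b]\|\le CL^4.\tag{17}$$

*Step 2: the size of $p$.* Let $S_j=\prod_{d=1}^j2\sin(\tau d)$. By definition,
$$\frac1{|\gamma_{\nu_j}|}=S_jS_{k-j}\prod_{j'=0}^k2\sin\big(\tau|j-j'-1/m|\big).$$
For $1\le d\le k$, monotonicity and concavity of the sine on $[0,\pi/2]$ give $\sin(\tau(d\pm1/m))=e^{O(1/d)}\sin(\tau d)$. Therefore
$$\frac1{|\gamma_{\nu_j}|}=2\sin(\tau/m)\,(S_jS_{k-j})^2\,e^{O(\log L)}.$$
Monotonicity also shows that $\log S_j=\tau^{-1}\int_0^{\tau j}\log(2\sin t)\,dt+O(\log L)$. The integral over $[0,\pi/2]$ is zero, and the integral over $[0,\pi/4]$ is $-G/2$. Taking $j=\lfloor k/2\rfloor$, we see that $H=\|p\|$ satisfies
$$H^2\ge\frac{|\gamma_{\nu_j}|^2}{|\gamma_{\nu_0}\gamma_{\nu_k}|}\ge L^{-C}e^{8Gk/\pi}\ge L^{-C}\exp\Big(\frac{16GB}{\pi m}\Big).\tag{18}$$

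*Step 3: the measurements are close.* Let $\chi(s)=1$ if $n$ is even and $\chi(s)=e^{is/2}$ if $n$ is odd. Then $\chi p$ and $\chi q$ lie in $\mathcal T_{2B}$. They represent signals $x,y$ with $|x|=|y|$ and
$$\big|x(j)\overline{x(l)}-y(j)\overline{y(l)}\big|=|x(j)y(l)-y(j)x(l)|=|b(s_j,s_l)|.$$
Expanding the square in the definition of $M_\phi$, and then using proposition 4.1, (3) and (17), we obtain
$$\|M_\phi[x]-M_\phi[y]\|_{\mathrm F}\le\|\phi\|_1^2\max_{|s-t|\le2\pi w/L}|b(s,t)|\le CL^5\|\phi\|_2^2\exp\Big(\frac{4Bw}L\log\frac{2L}w\Big).\tag{19}$$

*Step 4: there are $K+1$ incompatible peaks.* Under the shift by $2\pi/m$, the modulus $|p|$ is invariant and the unimodular function $f=q/p$ is multiplied by $e^{2\pi i/m}$. So there are $m$ points at which $|p|=H$ and at which the values of $f$ are at least $4/m$ apart.

Within distance $\pi/L$ of these points, Bernstein's inequality gives $|p|\ge(1-\pi B/L)H\ge H/5$. By (17) and (18), we have there
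$$|f'|=\frac{|W_0[b]|}{|p|^2}\le\frac{CL^4}{H^2}\le\frac1m,$$
provided that $C_0$ is large enough. Moving to the nearest grid points, we find $m$ distinct indices at which $|p|\ge H/5$ and the values of $f$ are at least $2/m$ apart.

Two of these indices, say $j$ and $l$, lie in the same set $I\in\mathcal P$. By lemma 2.1(c),
$$\operatorname{err}_I(x,y)\ge|p(s_j)p(s_l)|\,|f(s_j)-f(s_l)|\ge\frac{2H^2}{25m}.$$
Together with (18) and (19), this proves the theorem. ∎

## Appendix: Elementary estimates

**Proof of lemma 2.1.** We use the ambiguity function relation [1, section 2],
$$\mathcal F[M_\phi[x]](k,-j)=\mathcal A[x](j,k)\overline{\mathcal A[\phi](j,k)},$$
in which $\mathcal F$ is the unitary two-dimensional discrete Fourier transform. The function $\mathcal A[x](j,\cdot)$ is the Fourier transform of $x\,\overline{x(\cdot-j)}$ and is supported in $\{-2B,\dots,2B\}$. Moreover, $|\mathcal A[\phi](-j,-k)|=|\mathcal A[\phi](j,k)|$. Admissibility and Plancherel's theorem therefore give, as in [1],
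$$\sum_{j=-1}^1\sum_{\ell}\big|x(\ell)\overline{x(\ell-j)}-y(\ell)\overline{y(\ell-j)}\big|^2\le\varepsilon^2.\tag{20}$$

Let $u,v$ be the restrictions of $x,y$ to a set $I$. Put $\Delta=\|u\|_2^2-\|v\|_2^2$ and
$$\Omega^2=\|u\|_2^2\|v\|_2^2-|\langle u,v\rangle|^2=\sum_{j,k\in I,\ j<k}|b(s_j,s_k)|^2.$$
Direct expansion shows that
$$\|uu^*-vv^*\|_{\mathrm F}^2=\Delta^2+2\Omega^2,\tag{21}$$
$$\big(\|u\|_2^2+\|v\|_2^2+2|\langle u,v\rangle|\big)\inf_\alpha\|u-e^{i\alpha}v\|_2^2=\Delta^2+4\Omega^2.\tag{22}$$

(a) Summing (21) over the sets $I=\{\ell,\ell+1\}$ and using (20) gives $\sum_\ell|b(s_\ell,s_{\ell+1})|^2\le\varepsilon^2$. The function $s\mapsto b(s,s+2\pi/L)$ has its frequencies in a set of fewer than $L$ consecutive integers. By Parseval's identity and the Cauchy–Schwarz inequality, its supremum is at most $\varepsilon$. It remains to note that $2\sin(\pi/L)\ge4/L$.

(b) By (20), $\Delta^2\le|I|\varepsilon^2$. Hence (22) gives
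$$\operatorname{err}_I(x,y)^2\le|I|\varepsilon^2+2|I|(|I|-1)\Lambda^2\varepsilon^2\le2|I|^2\Lambda^2\varepsilon^2.$$

(c) If $|x|=|y|$, the first factor in (22) is at most $4\|u\|_2^2$. So $\operatorname{err}_I(x,y)\ge\Omega$. ∎
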